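# Bad Controls and the Testability of Reverse Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether additive noise tests of reverse causality survive controls that are themselves outcomes. With heteroskedasticity in the controls, they do not. For every positive smooth density of $(X,Y)$ and every smooth nonlinear function $g$, we construct two controls given which the reverse model holds exactly, with effect $g$, while no additive noise model from $X$ to $Y$ fits. Homoskedasticity can restore testability. Suppose the true regression is nonlinear and bi-Lipschitz, its error has finite variance, and $X$ has all exponential moments. Then no control produces a reverse model with a nondegenerate homoskedastic error. This cannot be improved when the regression function and the log error density have bounded derivatives of all orders. Among smooth positive log-concave densities of $X$, the moment condition is then necessary. For Gaussian $X$, two error scales with ratio arbitrarily close to one already permit an exact reversal.

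## 1 Introduction

Applied researchers seldom know that all their controls are determined before the variables under study. This matters for the test of Breunig and Burauel (2021), who show that a nonlinear additive noise model and its reverse can coexist only in exceptional cases. They allow for control variables and for heteroskedasticity in those controls, and they compare two models with the *same* controls. We study whether the true model also rules out a reverse model with *additional* controls, which may be outcomes of $X$ and $Y$. The question arises in their own application, which orients income and age while controlling for expenditure.

An approximate reversal is easy to produce. If $W$ is $X$ plus a little noise, then $X$ is roughly $W$ minus independent noise. But a consistent test eventually rejects an approximate fit. What matters for testability is whether the fit can be exact.

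Our first result is that it can, for every positive smooth joint density. The spurious effect of $Y$ on $X$ can be any smooth nonlinear function chosen in advance. Every procedure that consistently recognizes regular reverse models then gives the wrong answer with probability tending to one.

Our second result shows that heteroskedasticity is responsible. If the cause has light tails and the regression is nonlinear and bi-Lipschitz, with an error of finite variance, no control generates a homoskedastic reverse model. We restrict neither the control, nor the reverse regression, nor the law of the nondegenerate reverse error.

Our third result shows that this protection has no slack in models with bounded scores, such as smooth regressions with logistic errors. If the cause is log-concave with one exponential tail, a single control reverses the direction, and this control obeys an additive noise equation of its own. If the cause is Gaussian, arbitrarily mild heteroskedasticity suffices.

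**Related literature.** Hoyer et al. (2009) and Zhang and Hyvärinen (2009) show that smooth bivariate models that fit in both directions are exceptional. Peters et al. (2014) extend identification to systems in which every equation has additive noise and satisfies smoothness and nondegeneracy conditions. Janzing et al. (2009) consider a hidden confounder, and Zhang et al. (2016) consider selection on the outcome. Schultheiss and Bühlmann (2023) use residual independence to assess causal specification, and Wornbard et al. (2026) calibrate kernel tests on estimated residuals. That conditioning on outcomes biases regression coefficients is well known (Angrist and Pischke, 2009; Cinelli et al., 2024). We know of no earlier result giving exact reversals for all positive smooth laws, or determining when homoskedasticity prevents them.

We borrow several ideas. Theorem 2 uses entire functions as in Cramér (1936). The control in Theorem 3(a) is a slice-sampling variable (see Neal, 2003), and the resulting laws have translated exponential conditionals (see Arnold et al., 1999). Laplace deconvolution by a differential operator is classical (see Stefanski and Carroll, 1990). The use of two incommensurable widths comes from multichannel deconvolution (see Casey and Walnut, 1994).

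Section 2 states the results and Section 3 illustrates them in one example. Appendices A to D contain the proofs.

## 2 Testing Reverse Causality with Bad Controls

We first define reversal by a control. We then treat heteroskedastic and homoskedastic reverse models, and finally the boundary between the two cases.

### 2.1 Model and Assumptions

Let the scalar $X$ cause the scalar $Y$ through the *model*
$$Y=h(X)+\varepsilon,\qquad \varepsilon\perp X. \tag{1}$$
Valid controls are suppressed until Remark 2. A *control* is any random vector $W$ defined jointly with $(X,Y)$. It can always be generated after $X$ and $Y$, by drawing from its conditional law, so it leaves (1) intact. The *reverse model* of Breunig and Burauel is
$$X=\tilde h(Y,W)+\tilde\sigma(W)\,\tilde\varepsilon,\qquad \tilde\varepsilon\perp(Y,W), \tag{2}$$
with $\tilde\sigma>0$. We always require that $\tilde\varepsilon$ is not almost surely constant. The reverse model is *homoskedastic* if $\tilde\sigma$ is constant.

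We say that $W$ *reverses* $(X,Y)$ if (2) holds and no measurable function $k$ satisfies
$$Y-k(X,W)\ \perp\ X\mid W. \tag{3}$$
Condition (3) is the conditional independence that their test examines in the direction from $X$ to $Y$. After a reversal, only the direction from $Y$ to $X$ fits.

Throughout, *smooth* means infinitely differentiable and *nonlinear* means not affine. Each result names the assumptions it uses.

**Assumption 1 (Regularity).** $(X,Y)$ has a positive smooth density $p$ on $\mathbb R^2$.

**Assumption 2 (Nonlinearity and light tails).** The function $h$ is continuous and nonlinear, and one of the following holds.

- (a) $Ee^{tX}<\infty$ for all real $t$, $E\varepsilon^2<\infty$, and $c|x-x'|\le|h(x)-h(x')|\le C|x-x'|$ for some $c,C>0$ and all $x,x'$.
- (b) $X$ has support $\mathbb R$ and $Ee^{\delta X^2}<\infty$ for some $\delta>0$. Moreover $|h(x)|\le C(1+x^2)$, $|h(x)|\to\infty$ as $|x|\to\infty$, and $h$ takes some value exactly once.

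**Assumption 3 (Bounded scores).** The error has a positive density $f_\varepsilon$. The functions $h$ and $\log f_\varepsilon$ are smooth, and each of their derivatives of order at least one is bounded.

Logistic and Student errors satisfy the condition on $f_\varepsilon$.

### 2.2 Non-Testability under Heteroskedasticity

Our main example needs no restriction on tails or functional form.

**Theorem 1.** *Let Assumption 1 hold and let $g$ be smooth and nonlinear. There is a control $W=(W_1,W_2)$, with $W_1$ integer-valued and $W_2$ continuously distributed, that reverses $(X,Y)$ with*
$$X=g(Y)+W_2+\tilde\sigma(W)\,\tilde\varepsilon .$$
*The density of $\tilde\varepsilon$ is symmetric, compactly supported and $C^4$, and it does not depend on $p$ or $g$. In their continuous arguments, $\tilde\sigma$ and $f_{Y|W}$ are smooth and $f_{X|W}$ is $C^4$.*

The proof is in Appendix B. The stratum $W_1$ is a noisy bracket of $Y$. Within each stratum, we remove a fixed error density from $X-g(Y)$ exactly, at a scale adapted to the local regularity of $p$.

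The reverse model obtained meets the regularity and nonlinearity conditions of Breunig and Burauel. Its regression function is additive, so their generalized additive model is also correctly specified.

**Corollary 1.** *Let (1) and Assumption 1 hold. There are two causal systems with the same law of $(X,Y,W)$. In the first, $X$ causes $Y$ through (1) and $W$ is an outcome. In the second, $W$ is predetermined and $Y$ causes $X$ as in Theorem 1. For every sample size and every rule that selects a direction, the two error probabilities sum to one.*

For the second system, draw $W$, then $Y$ given $W$, and then $X$ from (2). A rule that is consistent there is wrong in the first system with probability tending to one.

**Remark 1 (Scope).** There is no conflict with the theorem of Breunig and Burauel, in which both models have the same controls. Our controls are tailored to $p$ and may be highly informative about $X$. We do not claim that a typical bad control gives an exact reversal. The point is that no genericity condition on a positive smooth $p$ excludes one.

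### 2.3 Testability under Homoskedasticity

**Theorem 2.** *Let (1) and Assumption 2 hold. Then there is no control $W$, of any dimension, for which a homoskedastic reverse model holds.*

The proof is in Appendix C. Under Assumption 2(a), its main step reweights the population by $e^{\theta X}$. This preserves both (1) and the homoskedastic reverse model, and it leaves the law of $\varepsilon$ unchanged. Since $Y$ reveals $X$ up to an error of order $|\varepsilon|$, the variance of the reverse error is bounded uniformly in $\theta$. Its moment generating function also has no complex zeros. Together these facts force it to be Gaussian, which nonlinearity excludes.

**Remark 2 (Valid controls).** Suppose (1) and Assumption 2 hold conditionally on controls $W_0$. Applied given $W_0$, Theorem 2 excludes
$$X=\tilde h(Y,W_0,W)+\tilde\sigma(W_0)\tilde\varepsilon,\qquad\tilde\varepsilon\perp(Y,W_0,W),$$
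for every $W$. Heteroskedasticity in valid controls is therefore harmless. Assumption 2(b) covers the nonlinear simulation designs of Breunig and Burauel. There $X$ is Gaussian and, up to an intercept, $h(x)$ is $x+\tau x^2$ or $x+\tau\cos x$ with $0<\tau\le1$.

Theorem 2 concerns exact fit. It gives no bound on the sample size needed to reject a reverse model.

### 2.4 On the Sharpness of the Conditions

Parts (a) and (b) of the next result address the tail condition in Theorem 2. Part (c) addresses homoskedasticity.

**Theorem 3.**

*(a) Let Assumption 1 hold, let $X$ and $Y$ be dependent, and suppose $\inf\partial_x\log p>-\lambda$ for some $\lambda>0$. Let $d$ be smooth with injective derivative, and let $\eta$ be standard exponential and independent of $(X,Y)$. Then*
$$W=d(Y)+X+\lambda^{-1}\log p(X,Y)-\lambda^{-1}\eta \tag{4}$$
*reverses $(X,Y)$. The reverse model is homoskedastic, with an exponential error of rate $\lambda$.*

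*(b) Let (1) and Assumption 3 hold, and let $\log f_X$ be smooth with bounded derivatives of each order at least one. For every smooth nonlinear $g$, a scalar control reverses $(X,Y)$ with $X=g(Y)+W+\tilde\varepsilon$, where $\tilde\varepsilon$ has a positive $C^4$ density.*

*(c) Let (1) and Assumption 3 hold, and let $X$ be Gaussian with positive variance. For every smooth nonlinear $g$ and every $\delta>0$, a control $W=(W_1,W_2)$ with $W_1\in\{0,1\}$ reverses $(X,Y)$ with*
$$X=g(Y)+W_2+\sigma_{W_1}\tilde\varepsilon,\qquad 1<\sigma_1/\sigma_0<1+\delta,$$
*where $\tilde\varepsilon$ has a $C^4$ density.*

The proof is in Appendix D. In part (a), all three equations (1), (2) and (4) have additive independent errors. The exponential density is discontinuous at zero, and part (b) shows that homoskedastic reversals also occur with $C^4$ error densities.

**Corollary 2.** *Let (1) and Assumption 3 hold, with $h$ nonlinear, $\inf|h'|>0$ and $E\varepsilon^2<\infty$. Let $X$ have a positive, smooth, log-concave density. A control that reverses $(X,Y)$ with a homoskedastic error exists if and only if $Ee^{tX}=\infty$ for some real $t$.*

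*Proof.* Necessity is Theorem 2. If $Ee^{tX}=\infty$ for some $t>0$, concavity gives $(\log f_X)'\ge-t$ everywhere. By Assumption 3, $\partial_x\log p$ is then bounded below, and Theorem 3(a) applies. If $t<0$, replace $X$ by $-X$. ∎

## 3 Illustration

Think of $X$ as experience, $Y$ as income and $W$ as expenditure. Let
$$Y=X+\tfrac12\sin X+\varepsilon,$$
where $X$ and $\varepsilon$ are independent and standard logistic. Then $|\partial_x\log p|\le5/2$ and $|\partial_y\log p|\le1$.

In (4), take $\lambda=3$ and the increasing, strictly concave function $d(y)=2y-\log(1+e^y)$. Expenditure then rises with both income and experience, and it has an independent additive shock. Given expenditure, the regression of experience on income has an exactly independent error. The regression of income on experience does not.

Now let $X$ be Gaussian instead. By Theorem 2, no expenditure equation yields a homoskedastic reverse model. By Theorem 3(c), an exact reversal is again possible if a dummy variable may change the error scale by less than one percent.

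These examples do not suggest that the empirical conclusion of Breunig and Burauel is wrong. They show that a causal reading of the test needs an argument about how expenditure is determined.

## 4 Conclusion

Allowing heteroskedasticity in the controls has a cost when the controls may be outcomes: every positive smooth density then admits an exact reversal. Under nonlinearity and light tails, as in Assumption 2, homoskedasticity protects against all controls. In models with bounded scores, an exponential tail or arbitrarily mild heteroskedasticity can remove this protection. This is a reason to let the error scale depend only on controls known to be predetermined.

## Appendix A. An Irreversibility Lemma

Call a density $f$ *kinked* if it is $C^4$, is positive at $0$, is smooth on $[-a,0]$ and on $[0,a]$ for some $a>0$, and has a fifth derivative that jumps at $0$. Rescaling preserves this property.

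We use two symmetric kinked densities. The first is the density $B$ of a sum of six independent uniform variables on $[-\frac12,\frac12]$. The second is the threefold convolution of the Laplace density,
$$G(u)=\tfrac1{16}(3+3|u|+u^2)e^{-|u|}.$$
It satisfies $\mathcal DG=\delta_0$, where $\mathcal D=(1-\partial^2)^3$ and $\delta_0$ is the unit mass at zero. We write $f_s(u)=f(u/s)/s$.

**Lemma 1.** *Let $(X,Y)$ have density $b(y)f(x-k(y))$, where $f$ is kinked and $b,k$ are smooth. Suppose $b>0$ on an open interval $I$ on which $k$ is nonlinear. Then the conditional laws of $Y$ given $X=x$ are not almost surely translates of one law.*

*Proof.* Suppose they are, for all $x$ outside a set $N$ of probability zero. The conditional densities are continuous, so they are translates of one continuous density $\varphi$.

Take $y\in I$ with $k'(y)\ne0$ and $x=k(y)\notin N$. The log conditional density given $x$ is smooth on a punctured neighborhood of $y$. Its fifth derivative jumps at $y$ by $J|k'(y)|^5$, where $J\ne0$ is the jump of $(\log f)^{(5)}$ at zero. The function $\log\varphi$ has only countably many such isolated singularities. Hence $k'(y)$ lies in a fixed countable set.

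The density of $X$ is positive on $k(I)$, so $N\cap k(I)$ is Lebesgue null. Thus $\{y\in I:k'(y)\ne0,\ k(y)\in N\}$ is null, and countably many level sets of $k'$ cover almost all of $I$. On each level set, $k''=0$ almost everywhere. So $k$ is affine on $I$, a contradiction. ∎

If (3) holds, the laws of $Y$ given $X=x$ and $W=w$ are almost surely translates of one law, for almost every $w$. To refute (3), it therefore suffices that Lemma 1 applies conditionally on a set of values $w$ of positive probability.

## Appendix B. Proof of Theorem 1

Let $q(z,y)=p(z+g(y),y)$ be the density of $(X-g(Y),Y)$. Fix a compact interval $I$. In Steps 1 to 4 we find a kinked density $f$ and positive smooth functions $\sigma,\mu$ such that
$$q(z,y)=\int\frac1{\sigma(w)}f\Big(\frac{z-w}{\sigma(w)}\Big)\mu(w,y)\,dw,\qquad z\in\mathbb R,\ y\in I. \tag{5}$$
Step 5 builds the controls.

**Step 1 (The error density).** Let $0\le\chi\le1$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $L\ge1$ put $f(u)=cG(u)\chi(u/L)$, where $c$ normalizes the integral. Then $f$ is kinked and
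$$\mathcal Df=c(\delta_0+r).$$
The function $r$ vanishes on $(-L,L)$ and satisfies $|r(u)|\le C(1+u^2)e^{-|u|}$, with $C$ independent of $L$. Fix $L$ so large that $\int|r(u)|e^{|u|/2}du\le1/8$.

**Step 2 (The scale).** Let $\pi\ge0$ be smooth and positive exactly on $(-1,1)$, with $\sum_{i\in\mathbb Z}\pi(z-i)=1$. Put $\sigma(z)=\sum_i a_i\pi(z-i)$, with $a_i>0$ so small that $\sigma$ and its first six derivatives are bounded by one. The solution of $\zeta'=\sigma(\zeta)$, $\zeta(0)=0$, is a diffeomorphism of $\mathbb R$. Define
$$Q(t,y)=q(\zeta(t),y)\,\zeta'(t).$$
Let $\gamma>0$ be a small constant, depending only on $f$. We decrease the $a_i$ until the following hold.

- (i) $|\partial_t^j\log Q|\le\gamma$ and $|\partial_t^j\log\zeta'|\le\gamma$ on $\mathbb R\times I$, for $1\le j\le6$.
- (ii) $\sup_{\mathbb R\times I}e^{-|t|/2}|\partial_y^j\mathcal D_tQ|<\infty$ for every $j\ge0$.

For (i), note that $\partial_t=\sigma\partial_z$. Each quantity in (i) is therefore a polynomial without constant term in $\sigma,\dots,\sigma^{(6)}$, with coefficients continuous in $(z,y)$.

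For (ii), we have $|\partial_y^j\mathcal D_tQ|\le N_j(\zeta(t))$ for a continuous function $N_j\ge1$ that does not depend on the $a_i$. It suffices that $|t|=|\int_0^z1/\sigma|\ge2\log N_j(z)$ whenever $|z|\ge j+1$. For $z\in[i,i+1]$ with $i\ge1$, this holds if $\sigma$ is small enough on $[i-1,i]$. Negative $z$ are treated in the same way. Each $a_i$ is thus subject to only finitely many positive upper bounds.

**Step 3 (The kernel).** Put
$$u(t,s)=\frac{\zeta(t)-\zeta(s)}{\zeta'(s)},\qquad K(t,s)=f(u(t,s))\,\partial_tu(t,s).$$
With $b(s,y)=\mu(\zeta(s),y)\zeta'(s)$, equation (5) becomes $Kb=Q$, where $K$ acts as an integral operator in $s$.

By (i), $u(t,s)-(t-s)$ and its first seven $t$-derivatives are $O(\gamma)$, uniformly for $|t-s|\le3L$. Since $u$ increases in $t$, the kernel $K$ vanishes for $|t-s|\ge3L$ when $\gamma$ is small. At $t=s$ we have $u=0$ and $\partial_tu=1$. Thus $K(\cdot,s)$ is $C^4$, and its fifth derivative has the same jump as that of $f$. It follows that
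$$\mathcal D_tK(t,s)=c\,\{\delta_0(t-s)+R(t,s)\},$$
where $R$ vanishes for $|t-s|\ge3L$ and is smooth up to the diagonal from either side.

The numbers $u(t,s)$ and $t-s$ have the same sign, and the derivatives of $f$ are Lipschitz on each half-line. Hence $R(t,s)=r(t-s)+O(\gamma)$. For small $\gamma$,
$$\sup_t\int|R(t,s)|e^{|t-s|/2}ds\le\tfrac14. \tag{6}$$

**Step 4 (A positive solution).** Let $\omega>0$ be any weight whose logarithm is $\frac12$-Lipschitz. By (6), the operator $R$ has norm at most $1/4$ on continuous functions with the norm $\sup|\cdot|/\omega$. Define
$$b=c^{-1}\sum_{n\ge0}(-R)^n\mathcal D_tQ.$$

First take $\omega=Q(\cdot,y)$. For small $\gamma$, (i) gives $0.9\le\mathcal D_tQ/Q\le1.1$. Therefore $Q/2\le cb\le3Q/2$, and $b$ is positive. Moreover
$$\mathcal D_t(Kb-Q)=c(b+Rb)-\mathcal D_tQ=0.$$
So $Kb-Q=P_1(t)e^t+P_2(t)e^{-t}$ for polynomials $P_1,P_2$. Since $|Kb-Q|\le CQ=O(e^{|t|/2})$, both polynomials vanish. This proves (5).

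Next take $\omega=e^{|t|/2}$. By (ii) and Taylor's theorem, $y\mapsto\mathcal D_tQ(\cdot,y)$ is smooth in this norm, and hence so is $y\mapsto b(\cdot,y)$. Finally, $b=c^{-1}\mathcal D_tQ-Rb$. Splitting the integral at $s=t$ shows that $Rb$ has one more $t$-derivative than $b$, and the same holds for all $y$-derivatives. By induction, $b$ and $\mu$ are jointly smooth.

**Step 5 (The controls).** For $j\in\mathbb Z$, let $\sigma_j,\mu_j$ solve (5) on $I=[j-1,j+1]$. Give $(W_1,W_2,Y)$ the density $\pi(y-j)\mu_j(w,y)$ at $(j,w,y)$. It has total mass one by (5). Draw $\tilde\varepsilon\sim f$ independently and set
$$X=g(Y)+W_2+\sigma_{W_1}(W_2)\,\tilde\varepsilon.$$
By (5), $(X,Y,W_1)$ has density $p(x,y)\pi(y-j)$. Thus $(X,Y)$ has density $p$, and (2) holds.

Given $W=(j,w)$, the density of $Y$ is proportional to $\pi(y-j)\mu_j(w,y)$. It is smooth and compactly supported in $y$, which gives the stated regularity of $f_{Y|W}$ and $f_{X|W}$. The function $g$ is nonlinear on some interval $(j-1,j+1)$. Lemma 1 applies for this $j$ and every $w$, so (3) fails. ∎

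## Appendix C. Proof of Theorem 2

A homoskedastic reverse model gives $X=Z+V$ with $Z=\tilde h(Y,W)$ and $V\perp(Y,Z)$. We show that $V$ is constant.

Both $Z$ and $V$ have all exponential moments, because their independent sum does. So $M(s)=Ee^{sV}$ is entire. Let $\phi$ be the characteristic function of $\varepsilon$. Computing $Ee^{sX+itY}$ in two ways gives
$$\phi(t)\,Ee^{sX+ith(X)}=M(s)\,Ee^{sZ+itY},\qquad s\in\mathbb C,\ t\in\mathbb R. \tag{7}$$
For real $\theta$, let $P_\theta$ have density proportional to $e^{\theta X}=e^{\theta Z}e^{\theta V}$ with respect to the original law. Under $P_\theta$ we still have $\varepsilon\perp X$ and $V\perp(Y,Z)$, and the law of $\varepsilon$ is unchanged.

**Step 1 ($M$ has no zeros).** Suppose $M(s_0)=0$. By (7), the function $t\mapsto Ee^{s_0X+ith(X)}$ vanishes near zero. It is analytic in a strip, because $|h(X)|$ has a finite exponential moment under Assumption 2. So it vanishes on $\mathbb R$. By Fourier uniqueness,
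$$E\big[e^{s_0X}1\{h(X)\in J\}\big]=0\quad\text{for every interval }J.$$

Choose $x_0$ in the support of $X$ such that $h$ takes the value $h(x_0)$ only once. Let open intervals $J$ shrink to $h(x_0)$. The sets $h^{-1}(J)$ have positive probability. They shrink to $x_0$, since $h$ is continuous and $|h|$ tends to infinity. Thus $E[e^{s_0X}\mid h(X)\in J]\to e^{s_0x_0}\ne0$, a contradiction.

**Step 2 ($V$ is Gaussian or constant).** We claim that $\log M(\theta)\le C(1+\theta^2)$ for real $\theta$.

Under Assumption 2(b), $\log Ee^{\theta X}$ satisfies such a bound. Jensen's inequality gives $M(\theta)\le e^{-\theta EZ}Ee^{\theta X}$, and the claim follows.

Under Assumption 2(a), $h$ is a bijection of $\mathbb R$, and
$$X-h^{-1}(Y)=V+\{Z-h^{-1}(Y)\},\qquad|X-h^{-1}(Y)|\le|\varepsilon|/c.$$
The two summands are independent under $P_\theta$. Hence $(\log M)''(\theta)=\operatorname{Var}_\theta V\le E\varepsilon^2/c^2$, which again gives the claim.

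Since $|M(s)|\le M(\operatorname{Re}s)$, the zero-free function $M$ has order at most two. By Hadamard's factorization theorem it is the exponential of a polynomial of degree at most two. So $V$ is Gaussian with some variance $v\ge0$. Suppose from now on that $v>0$.

**Step 3 ($h$ is at most quadratic).** Choose $t_0>0$ with $|\phi|\ge1/2$ on $[-t_0,t_0]$. Under every $P_\theta$, the variable $V$ is Gaussian with variance $v$. The analog of (7) under $P_\theta$ gives
$$\big|E_\theta e^{iuX+ith(X)}\big|\le2e^{-vu^2/2},\qquad|t|\le t_0,\quad u,\theta\in\mathbb R. \tag{8}$$

Take $\theta=0$. By Fourier inversion, the measure $e^{ith(x)}P_X(dx)$ has a density $A_t$ that extends to an entire function of order at most two. On $\mathbb R$ we have $A_t=e^{ith}A_0$. Therefore, as meromorphic functions,
$$A_{t_0}/A_0=(A_{t_0/n}/A_0)^n\quad\text{for every }n\ge1.$$
The order of a zero or pole of the left side would be divisible by every $n$, so there are none. Thus $A_{t_0}$ and $A_0$ have the same zeros, with multiplicities. By Hadamard's theorem their ratio is the exponential of a polynomial of degree at most two. Since $h$ is continuous, it is a polynomial of degree at most two. Under Assumption 2(a) this is a contradiction, because $h$ is Lipschitz and nonlinear.

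**Step 4 (The quadratic case).** Under Assumption 2(b), let $a\ne0$ be the coefficient of $x^2$ in $h$. Put $\Lambda(\theta)=\log Ee^{\theta X}$ and $m_\theta=\Lambda'(\theta)=E_\theta X$. Since $\Lambda''(\theta)=\operatorname{Var}_\theta X\ge v$, we have $m_\theta\to\infty$ as $\theta\to\infty$. Since $\Lambda(\theta)\le C(1+\theta^2)$, there are a constant $C'$ and a sequence $\theta\to\infty$ along which $\operatorname{Var}_\theta X\le C'$.

Take $u=-th'(m_\theta)$ in (8). Along that sequence,
$$1-|ta|C'\le\big|E_\theta e^{ita(X-m_\theta)^2}\big|\le2e^{-vt^2h'(m_\theta)^2/2}.$$
For small fixed $t\ne0$, the left side is positive and the right side tends to zero. This contradiction shows that $v=0$. ∎

## Appendix D. Proof of Theorem 3

### Part (a)

Put $m(x,y)=d(y)+x+\lambda^{-1}\log p(x,y)$. Its $x$-derivative is bounded below by a positive constant. So $m(\cdot,y)$ is an increasing bijection of $\mathbb R$, with a jointly smooth inverse $\tilde h(y,\cdot)$. The density of $(X,Y,W)$ is
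$$p(x,y)\,\lambda e^{-\lambda\{m(x,y)-w\}}\,1\{w<m(x,y)\}=\lambda e^{\lambda\{w-d(y)-x\}}\,1\{x>\tilde h(y,w)\}.$$
Hence $X-\tilde h(Y,W)$ is exponential with rate $\lambda$ and independent of $(Y,W)$.

Given $X=x$ and $W=w$, the density of $Y$ is proportional to $e^{-\lambda d(y)}$ on the open set $S_x=\{y:\tilde h(y,w)<x\}$. If two of these densities differ by a shift $a$, then $d'(y)=d'(y-a)$ on a nonempty open set. So $a=0$, and the two sets agree up to a null set.

If $\tilde h(\cdot,w)$ is not constant, take $x<x'$ in the interior of its range. There $X$ has positive conditional density, and $S_{x'}\setminus S_x$ contains a nonempty open set. Since $W$ has positive density, (3) therefore requires $\tilde h(\cdot,w)$ to be constant for almost every $w$, and by continuity for every $w$. Then $m$ does not depend on $y$, so $p$ factorizes. This contradicts the dependence of $X$ and $Y$. ∎

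### Part (b)

The assumptions give $|\partial_x^jp|\le Cp$ for $j\le6$. For small $s>0$, the smooth function $\mu=(1-s^2\partial_x^2)^3p$ is therefore positive. Taking Fourier transforms in $x$ gives $G_s*\mu(\cdot,y)=p(\cdot,y)$.

Let $(Z,Y)$ have density $\mu$, and draw $\tilde\varepsilon\sim G_s$ independently. Set $X=Z+\tilde\varepsilon$ and $W=Z-g(Y)$. Then $(X,Y)$ has density $p$ and (2) holds. Given $W=w$, Lemma 1 applies with $k=g+w$ and $b(y)\propto\mu(w+g(y),y)$. ∎

### Part (c)

We remove the error density from each tail separately. We then use two scales to repair the mismatch in the center.

**Step 1 (Uniform bounds).** Write $q(x)=q_y(x)=p(x,y)/p(0,y)$. Uniformly in $y$, we have $(\log q)'(x)=-x/\operatorname{Var}X+O(1)$, and each higher derivative of $\log q$ is bounded. So the family $\{q_y\}$ is bounded in the Schwartz space and bounded away from zero on compact sets. Moreover, there is $R\ge3$ with
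$$q_y^{(6)}(x)>0\quad\text{for all }|x|\ge R\text{ and all }y.$$
The $y$-derivatives of $q_y$ of each order are also bounded in the Schwartz space. Consequently all functions constructed below are jointly smooth in $(x,y)$, and all limits are uniform in $y$.

**Step 2 (The tails).** Define
$$\mu_s^\pm(x)=s^6\sum_{n\ge0}\binom{n+5}{5}\,q^{(6)}\big(x\pm(n+3)s\big).$$
Let $T$ denote the shift $Tq(x)=q(x\pm s)$. Then $s^6B_s*q^{(6)}=T^{-3}(1-T)^6q$. The coefficients in the sum are those of $(1-T)^{-6}$, and the series converge absolutely. Hence $B_s*\mu_s^\pm=q$.

As $s\to0$, the sums defining $\mu_s^\pm$ converge as Riemann sums to
$$\int_0^\infty\frac{u^5}{5!}\,q^{(6)}(x\pm u)\,du=q(x),$$
locally uniformly with all $x$-derivatives. Also $\mu_s^+>0$ on $[R,\infty)$ and $\mu_s^->0$ on $(-\infty,-R]$.

Let $\psi$ be smooth, equal to zero on $(-\infty,-1]$ and to one on $[1,\infty)$. Put
$$\mu_s=\psi\mu_s^++(1-\psi)\mu_s^-,\qquad e_s=q-B_s*\mu_s.$$
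For $s\le1/3$, the remainder $e_s$ vanishes outside $[-2,2]$. It tends to zero with all derivatives as $s\to0$.

**Step 3 (Two scales).** We use the following theorem of Hörmander (1967), stated for distributions through the Paley–Wiener–Schwartz theorem. Let $u_0,u_1$ be compactly supported distributions on $\mathbb R$. Suppose their Fourier transforms satisfy, for some positive $c,C,N$,
$$|\hat u_0(z)|+|\hat u_1(z)|\ge c(1+|z|)^{-N}e^{-C|\operatorname{Im}z|},\qquad z\in\mathbb C.$$
Then $u_0*v_0+u_1*v_1=\delta_0$ for some compactly supported distributions $v_0,v_1$.

Choose a quadratic irrational $\rho\in(1,1+\delta)$, and take $u_0=B$ and $u_1=B_\rho$. Their transforms are $\hat B(z)$ and $\hat B(\rho z)$, where $\hat B(z)=\{\sin(z/2)/(z/2)\}^6$. Liouville's inequality gives $|\rho k-l|\ge c/|k|$ for all integers $k\ne0$ and $l$. With a smaller constant, it follows that
$$\operatorname{dist}(z,2\pi\mathbb Z)+\operatorname{dist}(\rho z,2\pi\mathbb Z)\ge\frac{c}{1+|z|},\qquad|z|\ge1.$$
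Furthermore, $|\sin z|\ge c\min\{1,\operatorname{dist}(z,\pi\mathbb Z)\}$ on $\mathbb C$, and $\hat B$ has no zero in $|z|\le1$. The hypothesis of the theorem follows.

Rescale the resulting distributions by $\langle v_{i,s},\varphi\rangle=\langle v_i,\varphi(s\,\cdot)\rangle$. Then
$$B_s*v_{0,s}+B_{\rho s}*v_{1,s}=\delta_0.$$

**Step 4 (The center).** Let $e=(e_s+e_{\rho s})/2$ and
$$\nu_0=\tfrac12\mu_s+v_{0,s}*e,\qquad\nu_1=\tfrac12\mu_{\rho s}+v_{1,s}*e.$$
By Steps 2 and 3,
$$B_s*\nu_0+B_{\rho s}*\nu_1=q. \tag{9}$$
Each $v_i$ has finite order, so $\|v_{i,s}*e\|_\infty\le C\|e\|_{C^m}\to0$ for some fixed $m$. For small $s$, these corrections vanish outside $[-3,3]$. Thus $\nu_i\to q/2$ uniformly on $[-R,R]$, and $\nu_i>0$ outside that interval by Step 2. One sufficiently small $s$ therefore makes $\nu_0$ and $\nu_1$ positive for all $x$ and $y$.

**Step 5 (The controls).** Give $(W_1,Z,Y)$ the density $p(0,y)\nu_i(z,y)$ at $(i,z,y)$, and draw $\tilde\varepsilon\sim B$ independently. With $\sigma_0=s$ and $\sigma_1=\rho s$, set
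$$X=Z+\sigma_{W_1}\tilde\varepsilon,\qquad W_2=Z-g(Y).$$
By (9), $(X,Y)$ has density $p$, and (2) holds by construction. Given $W=(i,w)$, Lemma 1 applies with $k=g+w$ and $b(y)\propto p(0,y)\nu_i(w+g(y),y)$. So (3) fails. ∎
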